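# Sparse grid compression of matrices and tensors with unknown trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A matrix that is mixed Hölder with respect to trees on its rows and columns can be compressed by keeping the tensor Haar coefficients in a hyperbolic cross. We show that, in the $L^2$ norm, the same compression can be achieved in polynomial time without knowing the trees. Let $f$ be any real tensor of fixed order, with $n$ entries and side lengths summing to $N$. We give a randomized algorithm, working in exact real arithmetic, whose error is at most $1+\epsilon$ times that of the best level-$m$ hyperbolic cross Haar approximation *over all choices of trees*, plus $\tau\|f\|$. Its output is an orthogonal expansion that is stored, bases included, in $(N+2^m)(\epsilon^{-1}\log(n/\tau))^{O(1)}$ numbers. For a matrix, it can be applied to a vector at the same cost. In particular, a tensor that is mixed Hölder($\alpha$) for unknown balanced trees is compressed to root mean square error $\epsilon$ with $N+\epsilon^{-1/\alpha}$ numbers, up to logarithmic factors. The exponent $1/\alpha$ is optimal for this format, even for matrices with known trees.

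We also treat piecewise polynomial spaces of fixed degree, at the price of a squared logarithm in the error and a factor $(n/\tau)^{o(1)}$ in the storage. This gives the classical sparse grid exponent for smooth functions sampled at unknown points. The bases we construct are not Haar bases, and the hidden trees are not recovered.

*MSC:* 41A63, 42C40, 65F55, 68W25

*Keywords:* Mixed Hölder, partition tree, hyperbolic cross, sparse grid, matrix organization, clustering, fast transform

## 1. Introduction

The subject of this paper is the compression of a function $f$ on a product $X_1\times\cdots\times X_d$ of finite sets. We have in mind a function that is regular with respect to some geometry on each $X_i$, where only the values of $f$ are given. We ask how much is lost by not knowing the geometry.

Sections 1.1–1.4 describe the background, and Section 1.5 describes our results.

### 1.1. Sparse grids

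A function on $[0,1]^d$ with bounded mixed derivatives of order $a$ can be approximated to precision $\epsilon$ with about $\epsilon^{-1/a}$ coefficients, up to logarithms. One expands it in a tensor product multiscale basis and keeps the terms whose supports have volume at least $2^{-m}$. The retained indices form a *hyperbolic cross*. This construction goes back to Smolyak [2]; see [3] for a survey. Its attraction is that the exponent does not depend on $d$.

### 1.2. Partition trees and matrix organization

Gavish, Nadler and Coifman [4] built Haar bases from partition trees on abstract sets. Gavish and Coifman [5,6] carried the sparse grid theory over to products of trees. A mixed Hölder($\alpha$) matrix is then described to precision $\epsilon$ by about $\epsilon^{-1/\alpha}$ Haar coefficients. Ankenman and Leeb [1] sharpened these estimates and added a theory of denoising and of Calderón–Zygmund decompositions.

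All of these theorems take the trees as given. As the conclusion of [1] emphasizes, in applications the trees must usually be built from the matrix itself. The standard method alternates between organizing the rows and organizing the columns [5–8]. It is a heuristic, and the absence of convergence guarantees is noted in [8]. The difficulty is that the right distance between two rows depends on the column tree, and conversely.

### 1.3. Compression without a geometry

Consider an $N\times N$ mixed Hölder($\alpha$) matrix, and ignore logarithms. Its hyperbolic cross approximation has rank about $\epsilon^{-1/(2\alpha)}$, and has about $\epsilon^{-1/\alpha}$ distinct rows and columns. Standard tools therefore give the following storage bounds.

| Method | Storage | At $\epsilon=N^{-\alpha}$ |
|---|---|---|
| Truncated singular value decomposition (SVD) | $N\epsilon^{-1/(2\alpha)}$ | $N^{3/2}$ |
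| Clustering the rows and columns | $N+\epsilon^{-2/\alpha}$ | $N^2$ |
| Clustering followed by the SVD | $N+\epsilon^{-3/(2\alpha)}$ | $N^{3/2}$ |
| Haar expansion with known trees | $N+\epsilon^{-1/\alpha}$ | $N$ |

We know of no earlier polynomial-time guarantee for unknown trees that improves on the first three lines. The SVD and sparse grids are compared, for a known Euclidean geometry, in [9]. The geometry-oblivious method of [10] compresses positive definite matrices in a hierarchical format, but does not guarantee accuracy and cost simultaneously. The algorithms of [11] compete with an arbitrary finite family of matrices, but their efficiency is measured in matrix-vector queries rather than running time.

### 1.4. Clustering modulo a subspace

Suppose that a set of vectors lies near $k$ cosets of an unknown $r$-dimensional subspace. Two vectors in the same coset may be arbitrarily far apart, so their distance does not show that they belong together. Related problems appear in factorial $k$-means [12] and in affine-invariant clustering of Gaussian mixtures [13]. We will need a worst-case algorithm for which both $k$ and $r$ may be powers of the input size.

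Several ingredients of our solution are borrowed. We split sets by random hyperplanes, as in [14,15]. We remove directions in which normalized vectors concentrate, in the spirit of radial isotropy [16,17]. We cover half of the points and recurse, as is usual in bicriteria clustering [18]. Later steps use the greedy spanner of [19] and an energy increment argument of the Frieze–Kannan type [20].

### 1.5. The contributions of this work

We show that the last line of the table is attainable in polynomial time with unknown trees, up to logarithms, when the error is measured in $L^2$.

The main results are stated in Section 3. Theorem 1 makes no smoothness or balance assumption. For every tensor of fixed order, it matches the best hyperbolic cross Haar approximation over all trees, up to a factor $1+\epsilon$ and a prescribed additive tolerance. The storage overhead is polylogarithmic for fixed $\epsilon$. Theorem 2 treats higher-order spaces, with larger but subpolynomial losses. Corollaries 1 and 2 give the resulting rates for mixed Hölder tensors and for smooth functions sampled at unknown points.

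The proof avoids the coupling between the trees. At each scale $s$, the rows of a hyperbolic cross matrix fall into $2^s$ cosets of a subspace of dimension about $2^{m-s}$. This condition does not mention the column tree, and it suffices for compression. In Section 4 we solve the resulting clustering problem. In Section 5 we use the solution to find, on each axis, a subspace that captures the tensor and in which every orthonormal system has a fast transform. In Section 6 we choose bases of these subspaces that concentrate the coefficients on a hyperbolic cross. Appendix A proves the corollaries, and Appendix B proves a lower bound.

## 2. Preliminaries

Fix $d\ge2$. Let $n=\prod_i\#X_i$ and $N=\sum_i\#X_i$. We write $|v|$ for the Euclidean length of a vector, $\|f\|$ for the Frobenius norm, and $\|f\|_2=n^{-1/2}\|f\|$ for the root mean square norm. The orthogonal projection onto a subspace $Z$ is $P_Z$, and $P^\perp=\mathrm{Id}-P$.

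The sets in a partition are called *folders*. The *averaging projection* of a partition replaces a function by its mean on each folder. The $i$th *flattening* of a tensor is the matrix with rows indexed by $X_i$ and columns indexed by the remaining variables.

For a tolerance $0<\tau\le1/2$, put
$$\ell=\ln(10n/\tau),\qquad \Gamma=\exp\sqrt{\ell\ln\ell}.$$
Thus $\ell\le\Gamma=(n/\tau)^{o(1)}$. The positive constants $C,c$ may change from line to line. Unless stated otherwise, they depend only on $d$ and on the order $q$ defined below.

Algorithms use exact real arithmetic, exact SVDs, and uniform and Gaussian random variables. *Polynomial time* means polynomial in $n$, $1/\epsilon$ and $\ell$ in this model. *With high probability* means with failure probability at most $e^{-C\ell}$, for any constant $C$ fixed in advance. We disregard the trivial case of a zero input.

### 2.1. Hyperbolic cross spaces

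A *multiresolution of order $q$* on $X$ is a sequence of subspaces $V_0\subset V_1\subset\cdots$ of $\mathbb R^X$ with the following property. For each $s$, there is a partition of $X$ into at most $2^s$ folders such that the restriction of $V_s$ to each folder has dimension at most $q$. In particular, $\dim V_s\le q2^s$.

It is a *Haar multiresolution* if $V_s$ consists of all functions that are constant on the folders. The partitions are then the levels of a tree, which need not be balanced.

Given a multiresolution on each axis, define
$$H_m=\sum_{s_1+\cdots+s_d=m}V^1_{s_1}\otimes\cdots\otimes V^d_{s_d}.\tag{1}$$
Let $E_m(f)$ be the infimum of $\|f-g\|$ over all Haar multiresolutions and all $g\in H_m$. Define $E_{m,q}(f)$ in the same way, using all multiresolutions of order $q$.

Put $\rho=(q(m+1))^{d-1}$, with $q=1$ in the Haar case. Call a matrix $G$ *layered* if there are subspaces
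$$W_0\supset W_1\supset\cdots\supset W_m=\{0\},\qquad \dim W_s\le\rho2^{m-s},$$
such that, for each $s$, the rows of $G$ lie in at most $2^s$ cosets of $W_s$. Call it *$q$-layered* if the rows lie instead in at most $2^s$ subspaces $U+W_s$ with $\dim U\le q$. Both properties are preserved when $G$ is multiplied on the right by any matrix.

**Lemma 1.** *Every flattening of a tensor $g\in H_m$ is $q$-layered. In the Haar case it is layered.*

**Proof.** Consider the first axis. Let $H'_t$ be the space (1) of level $t$ on the other axes, with $H'_{-1}=\{0\}$. These spaces increase with $t$, and $\dim H'_t\le\rho2^t$ for $t\le m$.

Write $g=\sum_{j=0}^m g_j$ with $g_j\in V^1_j\otimes H'_{m-j}$, and set $W_s=H'_{m-s-1}$. The terms with $j>s$ have their rows in $W_s$. The sum of the other terms has its columns in $V^1_s$. On each folder of level $s$, the rows of this sum span at most $q$ dimensions, and in the Haar case they are equal. □

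### 2.2. Fast expansions

Let $\Phi_i$ be a matrix whose columns $\phi^i_1,\phi^i_2,\dots$ are orthonormal in $\mathbb R^{X_i}$. A *fast expansion* of $f$ is a tensor
$$\hat f=\sum_{k\in\Omega}\langle f,\phi^1_{k_1}\otimes\cdots\otimes\phi^d_{k_d}\rangle\,\phi^1_{k_1}\otimes\cdots\otimes\phi^d_{k_d},\tag{2}$$
together with a factorization of each $\Phi_i$ as a product of three matrices. Its *size* is $\#\Omega$ plus the number of nonzero entries in the $3d$ factors.

When $d=2$, the matrix $\hat f$ and its transpose can be applied to a vector in $O(N+\text{size})$ operations. For general $d$, the same bound holds for evaluating the multilinear form defined by $\hat f$.

**Lemma 2.** *Let $\mathcal U\subset\mathbb R^X$ be the sum of the column spaces of $S_1B_1,\dots,S_JB_J$. Suppose that $S_j$ has $k_j$ columns and at most $p$ nonzero entries per row, and that $k_j\operatorname{rank}B_j\le K$. Then every matrix $\Phi$ with orthonormal columns in $\mathcal U$ is a product of three matrices with at most $Jp\,\#X+JK+J^2K$ nonzero entries in total.*

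**Proof.** Replace $B_j$ by a basis of its column space. It then has at most $K$ entries. Since its rank is at most $k_j$, it has at most $\sqrt K$ columns. Solve the linear system
$$\Phi=[S_1\ \cdots\ S_J]\,\operatorname{diag}(B_1,\dots,B_J)\,D$$
for $D$. This matrix has at most $J\sqrt K$ rows and at most $\dim\mathcal U\le J\sqrt K$ columns. □

Call a matrix *$K$-simple* if its number of distinct rows times its rank is at most $K$. Such a matrix has the form $SB$ required in Lemma 2, with $p=1$.

## 3. Compression with unknown trees

**Theorem 1.** *There is a randomized polynomial-time algorithm which, given any real tensor $f$ of order $d$, an integer $m\ge0$, and parameters $0<\epsilon\le1$ and $0<\tau\le1/2$, returns a fast expansion $\hat f$ of size at most*
$$C(N+2^m)(\ell/\epsilon)^C.$$
*With probability at least $1-\tau/n$,*
$$\|f-\hat f\|\le(1+\epsilon)E_m(f)+\tau\|f\|.\tag{3}$$

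**Theorem 2.** *For each fixed $q$, there is a randomized polynomial-time algorithm which, given $f$, $m$ and $\tau$, returns a fast expansion $\hat f$ of size at most $(N+2^m)\Gamma^C$. With probability at least $1-\tau/n$,*
$$\|f-\hat f\|\le C\ell^2\big(E_{m,q}(f)+\tau\|f\|\big).\tag{4}$$

We next state the consequences for smooth tensors. A *partition tree* on $X$ is a family of folders, containing $X$ and all singletons, in which any two folders are nested or disjoint. It is *$B$-balanced* if every child contains at least a fraction $B$ of the points of its parent. The tree distance between distinct points is $\#I/\#X$, where $I$ is the smallest folder containing both.

We say that $f$ has *mixed Hölder($\alpha$) constant at most $L$* if, for every $J\subset\{1,\dots,d\}$, its mixed differences in the variables indexed by $J$ are bounded by $L\prod_{i\in J}d_{X_i}(x_i,x_i')^\alpha$. For $J=\emptyset$ this means $|f|\le L$. A matrix has constant at most $4L$ if its mixed Hölder norm in the sense of [1] and the modulus of its mean are both at most $L$.

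**Corollary 1.** *Fix $\alpha>0$ and $0<B<1$. Suppose that $f$ has mixed Hölder($\alpha$) constant at most $L$ for some unknown $B$-balanced trees. Given $0<\epsilon\le1/2$, one can compute in polynomial time a fast expansion of size at most*
$$C(N+\epsilon^{-1/\alpha})\ln^C(10n/\epsilon)$$
*such that $\|f-\hat f\|_2\le\epsilon L$ with probability at least $1-\epsilon/n$. Here $C=C(d,\alpha,B)$.*

**Corollary 2.** *Fix positive integers $a$ and $D$. Let $\Psi$ be a function on $([0,1]^D)^d$ whose derivatives of order at most $a$ in each of the $d$ groups of variables are continuous and bounded by $1$. Suppose that*
$$f(x_1,\dots,x_d)=\Psi(z_1(x_1),\dots,z_d(x_d)),$$
*where $\Psi$ and the maps $z_i:X_i\to[0,1]^D$ are unknown. Given $0<\epsilon\le1/2$, one can compute in polynomial time a fast expansion of size $(N+\epsilon^{-D/a})(n/\epsilon)^{o(1)}$ such that $\|f-\hat f\|_2\le\epsilon$ with probability at least $1-\epsilon/n$.*

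Proposition 4 in Appendix B shows that the exponent $1/\alpha$ in Corollary 1 cannot be reduced.

If $2^m>n$, both theorems hold with $\hat f=f$, expanded in the standard bases. From now on we assume $2^m\le n$, so that $m+1\le2\ell$.

## 4. Clustering modulo an unknown subspace

In Sections 4 and 5, $F=G+E$ is a matrix with at most $n$ entries. Its rows are $u_x=g_x+e_x\in\mathbb R^M$, for $x\in X$. The algorithms see $F$, but not $G$ or $E$. We put
$$\delta=\|E\|+\tau\|F\|.$$

**Theorem 3.** *Let $k\ge1$ and $r\ge0$ be given, and let $W\subset\mathbb R^M$ be an unknown subspace of dimension at most $r$. In each of the following cases, a randomized polynomial-time algorithm finds a square matrix $S$ and a subspace $Z\subset\mathbb R^M$ such that, with high probability,*
$$\|(\mathrm{Id}-S)FP_Z^\perp\|\le C\ell^{3/2}\delta.\tag{5}$$

*(a) The rows of $G$ lie in at most $k$ cosets of $W$. In this case $S$ is the averaging projection of a partition with at most $C\ell k$ folders, and $\dim Z\le C\ell^5r$.*

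*(b) The rows of $G$ lie in at most $k$ subspaces $U+W$ with $\dim U\le q$. In this case $S$ has at most $\Gamma^Ck$ nonzero columns and at most $\Gamma^C$ nonzero entries per row, and $\dim Z\le\Gamma^Cr$.*

Assign each $x$ to one of the $k$ cosets or subspaces containing $g_x$, and call this the *class* of $x$. The idea is to enlarge $Z$ until no $r$-dimensional subspace accounts for much of the relevant vectors. In particular $W$ does not, so a random hyperplane acts almost as if $W$ had been removed.

We will use the following fact, with the convention $\operatorname{sgn}0=1$. A standard Gaussian vector $\xi$ gives different signs to two nonzero vectors with probability equal to their angle divided by $\pi$. Consequently, for $w\ne0$ and any $w'$,
$$\Pr\{\operatorname{sgn}\langle\xi,w\rangle\ne\operatorname{sgn}\langle\xi,w'\rangle\}\le|w-w'|/|w|.\tag{6}$$
Indeed, when the right side is less than $1$, the angle is at most its arcsine.

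### 4.1. Removing dominant directions

**Lemma 3.** *Let $A_j$ be finitely many matrices, each with $M$ columns, at most $p$ rows, and operator norm at most $D$. Let $\omega_j\ge0$ satisfy $\sum_j\omega_j\le1$, and let $\sigma,\gamma>0$. For a subspace $Z\subset\mathbb R^M$, let $\mathcal A_j$ be the row space of $[A_jP_Z^\perp\ \ \sigma\,\mathrm{Id}]$. Then any initial $Z$ can be enlarged by at most $rp\gamma^{-2}\ln(1+D^2/\sigma^2)$ dimensions so that*
$$\sum_j\omega_j\operatorname{tr}(P_YP_{\mathcal A_j})\le\gamma^2\quad\text{for every }Y\subset\mathbb R^M\text{ with }\dim Y\le r.\tag{7}$$

**Proof.** Let $M_j=A_jP_Z^\perp A_j^T+\sigma^2\mathrm{Id}$. The left side of (7) equals $\operatorname{tr}(P_Y\Theta)$, where
$$\Theta=\sum_j\omega_jP_Z^\perp A_j^TM_j^{-1}A_jP_Z^\perp.$$
It is maximized by the span $Y$ of the top $r$ eigenvectors of $\Theta$, omitting any with eigenvalue zero. This subspace is orthogonal to $Z$.

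If (7) fails, replace $Z$ by $Z+Y$. Then $M_j$ becomes $M_j-A_jP_YA_j^T$. By concavity of $\ln\det$, the potential $\sum_j\omega_j\ln\det(M_j/\sigma^2)$ falls by at least $\operatorname{tr}(P_Y\Theta)>\gamma^2$. The potential always lies between $0$ and $p\ln(1+D^2/\sigma^2)$, which bounds the number of steps. □

The next two subsections describe a randomized *trial* for each case of Theorem 3. Its input is a set $X'\subset X$ of $\nu$ points and a radius $\zeta\ge\zeta_0=\tau\|F\|/\sqrt n$. Each trial uses a parameter $\gamma\ge c/\ell$. We call $\zeta$ *adequate* if $\zeta\ge\|E\|/(\gamma\sqrt\nu)$. In that case the Cauchy–Schwarz inequality gives
$$\frac1\nu\sum_{x\in X'}\frac{|e_x|}{\zeta}\le\gamma.\tag{8}$$

### 4.2. The trial for cosets

Let $T=\lceil96\ell\rceil$ and $\gamma=1/(16T)$. Start with the single folder $X'$ and with $Z=\{0\}$. Perform $T$ rounds of the following steps.

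1. Apply Lemma 3, with $\sigma=\zeta$, to the one-row matrices $u_x-u_y$. The weights are given by choosing $x$ uniformly from $X'$ and $y$ uniformly from the folder of $x$.
2. Choose a uniformly random pivot in each folder, and let $c(x)$ be the pivot of the folder of $x$. Put
$$v_x=P_Z^\perp(u_x-u_{c(x)}),\qquad w_x=(v_x,\zeta)\in\mathbb R^{M+1}.$$
Call $x$ *near* if $|v_x|\le3\zeta$.
3. Draw a standard Gaussian $\xi$, and split every folder according to $\operatorname{sgn}\langle\xi,w_x\rangle$.

The trial *succeeds* if, in some round, at most $k$ folders together contain at least $\nu/2$ near points.

**Lemma 4.** *The final subspace has $\dim Z\le C\ell^4r$. In case (a), if $\zeta$ is adequate, the trial succeeds with probability at least $1/2$.*

**Proof.** Lemma 3 applies with $p=1$ and $D=2\|F\|$. Each round therefore adds at most $C\ell^3r$ dimensions.

We first show that the classes are rarely split. Define
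$$w_x^\circ=\big(P_{Z+W}^\perp(g_x-u_{c(x)}),\zeta\big).$$
Call $x$ *stray* if, in some round, $\xi$ gives different signs to $w_x$ and $w_x^\circ$. Points with the same class and the same folder have the same $w_x^\circ$. By induction on the rounds, the points that are not stray always occupy at most $k$ folders.

Let $W'=P_Z^\perp W$. Then $|w_x-w_x^\circ|\le|P_{W'}v_x|+|e_x|$. Averaging over $x$ and the pivots, (7) gives
$$\mathbb E\,\frac{|P_{W'}v_x|^2}{|w_x|^2}\le\gamma^2.$$
By (6) and (8), the expected fraction of stray points is at most $2\gamma T=1/8$.

We next show that in some round most points are near. Let $a_j$ be the probability that a uniformly random point is not near in round $j$. Condition on the state after step 1 of that round. Choose a folder with probability proportional to its size, and choose $x,y$ independently and uniformly from it. Together with the pivot $c$, these form an exchangeable triple.

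Consider the triangle with vertices $P_Z^\perp u_x$, $P_Z^\perp u_y$ and $P_Z^\perp u_c$. Given that it has a side longer than $3\zeta$, the pivot is opposite a longest side with probability at least $1/3$. In that event $\langle v_x,v_y\rangle\le|v_x||v_y|/2$, and the longer of the two vectors, say $v_x$, has length at least $3\zeta/2$. Hence
$$\langle w_x,w_y\rangle\le\big(|v_x|^2/4+\zeta^2\big)^{1/2}|w_y|\le|w_x||w_y|/\sqrt2.$$
Step 3 then separates $x$ and $y$ with probability at least $1/4$. Removing the conditioning, they are separated with probability at least $a_j/12$.

The entropy $\sum_I(\#I/\nu)\log_2(\nu/\#I)$ of the partition is at most $\log_2\nu\le2\ell$. Splitting a folder in proportions $\theta$ and $1-\theta$ increases it by the mass of the folder times the binary entropy of $\theta$. The latter is at least $4\theta(1-\theta)$, which is twice the probability of separating a random pair. Thus round $j$ increases the expected entropy by at least $a_j/6$.

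It follows that $\sum_ja_j\le12\ell$, so $a_j\le1/8$ for some $j$. In that round, the expected fraction of points that are stray or not near is at most $1/4$. Markov's inequality completes the proof. □

### 4.3. The trial for subspaces

In case (b), a hyperplane can split a class even after $W$ has been removed. We therefore use hyperplanes in batches. A batch of $t$ hyperplanes cuts a class into at most $(t+1)^q$ parts, while it shrinks a well-spread folder by a factor exponential in $t$.

Set
$$b=\ln\Gamma,\quad\beta=e^{-b}/2,\quad t=\lceil6(b+1)\rceil,\quad T=\lceil8\ell/b\rceil,\quad\gamma=\frac1{64tT},\quad k'=k(t+1)^{qT}.$$
Then $\gamma\ge c/\ell$, $(5/6)^t\le\beta$, and $k'\le\Gamma^Ck$.

Lift the rows to $\tilde u_x=(u_x,\gamma\zeta\iota_x)\in\mathbb R^M\oplus\mathbb R^{X'}$, where $\iota_x$ is a coordinate vector. The folders will partition a set of *active* points, and each folder $I$ will carry a set of pivots $B_I\subset X'$. For active $x\in I$, the current $Z$ and $B_I$ determine
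$$\mathcal B_I=\operatorname{span}\{P_Z^\perp\tilde u_y:y\in B_I\},\qquad v_x=P^\perp_{Z+\mathcal B_I}\tilde u_x,\qquad\mathcal A_x=\mathcal B_I+\mathbb Rv_x.$$

Initially all points are active, there is one folder with no pivots, and $Z=\{0\}$. Perform $T$ rounds of the following steps.

1. Apply Lemma 3, with $\sigma=\gamma\zeta$. Use one matrix of weight $1/\nu$ for each active $x$, with rows $u_y$ for $y\in B_I\cup\{x\}$, where $I$ is the folder of $x$. The spaces in (7) are then the $\mathcal A_x$.
2. *Retire* each active $x$ with $|v_x|\le\zeta$, recording its folder.
3. Call an active $x$ *crowded* if the angle between $v_x$ and $v_y$ is at most $\pi/6$ for at least a fraction $\beta$ of the active points $y$ in its folder. If fewer than $\gamma\nu$ points are crowded, go to step 4. Otherwise, add to the pivots of each folder a maximal set of its crowded points with pairwise angles greater than $\pi/3$, and return to step 1.
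4. Draw $t$ independent standard Gaussian vectors. Split each folder according to the signs of their inner products with $v_x$. The new folders inherit the pivots of their parent.

The trial *succeeds* if at most $k'$ folders, taken from all rounds, account for at least $\nu/2$ retirements. A point retired from $I$ satisfies
$$\operatorname{dist}\big(u_x,\ Z+\operatorname{span}\{u_y:y\in B_I\}\big)\le\zeta,\tag{9}$$
and this remains true as $Z$ and $B_I$ grow.

**Lemma 5.** *The trial takes polynomial time, every pivot set has at most $\Gamma^C$ elements, and $\dim Z\le\Gamma^Cr$. In case (b), if $\zeta$ is adequate, the trial succeeds with probability at least $1/2$.*

**Proof.** An addition in step 3 gives each folder at most $1/\beta$ new pivots, because their angular neighborhoods of radius $\pi/6$ are disjoint. Every crowded point is within angle $\pi/3$ of a new pivot, so its length $|v_x|$ is multiplied by at most $\sqrt3/2$.

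The lengths never increase, and they are initially at most $e^\ell\zeta$. Thus a given point is crowded during at most $C\ell$ additions, and there are at most $C\ell/\gamma$ additions in the whole trial. Every pivot set therefore has at most $C\ell/(\gamma\beta)\le\Gamma^C$ elements. Step 1 is run at most $T+C\ell/\gamma$ times, so Lemma 3 gives the bounds on $\dim Z$ and on the running time.

At step 4, put $v_x^\circ=P^\perp_{Z+W+\mathcal B_I}(g_x,0)$ for each active $x\in I$. Call $x$ *stray* if one of the Gaussian vectors ever gives different signs to $v_x$ and $v_x^\circ$.

For a fixed class and folder, the vectors $v_x^\circ$ lie in a space of dimension at most $q$. They have at most $(t+1)^q$ sign patterns, by Sauer's lemma [21] for homogeneous half-spaces. Counting pairs consisting of a class and a folder, we see that the active points that are not stray occupy at most $k(t+1)^{q(j-1)}$ folders in round $j$. Over all rounds they occupy at most $k'$ folders.

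To estimate the number of stray points, let $W'=P_Z^\perp W$, and let $\theta_x$ be the operator norm of $P_{W'}P_{\mathcal A_x}$. We claim that
$$|P_{W'+\mathcal B_I}v_x|\le2\theta_x|v_x|.$$
This is trivial if $\theta_x>1/2$. Otherwise, take a unit vector $w+z$ with $w\in W'$ and $z\in\mathcal B_I$. Then $1\ge\operatorname{dist}(w,\mathcal B_I)\ge|w|\sqrt{1-\theta_x^2}$, so $|w|\le2$. Since $v_x\in\mathcal A_x$ is orthogonal to $z$, we get $|\langle v_x,w+z\rangle|\le2\theta_x|v_x|$, which proves the claim.

Every active point has $|v_x|>\zeta$ at step 4. Consequently
$$\frac{|v_x-v_x^\circ|}{|v_x|}\le2\theta_x+\frac{|e_x|}\zeta+\gamma.$$
By (7), $\nu^{-1}\sum_{x\text{ active}}\theta_x\le\gamma$. By (6) and (8), the expected fraction of stray points is at most $4\gamma tT=1/16$.

It remains to count the points that never retire. If $x$ is active at the $j$th split, let $n_j$ and $n_j'$ be the sizes of its folder just before and just after that split. Folders only shrink, so $\sum_j\ln(n_j/n_j')\le\ell$.

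If $x$ is not crowded at that split, the conditional expectation of $n_j'/n_j$ is at most $\beta+(5/6)^t\le e^{-b}$. By Jensen's inequality, that of $\ln(n_j/n_j')$ is at least $b$. Hence the expected number of splits at which $x$ is active and not crowded is at most $\ell/b$.

At each split, fewer than $\gamma\nu$ points are crowded. The expected fraction of points that are active at all $T$ splits is therefore at most $\gamma+\ell/(bT)\le1/64+1/8$. Adding the stray points gives less than $1/4$, and Markov's inequality completes the proof. □

### 4.4. Proof of Theorem 3

Start with $X'=X$. For $\zeta=\zeta_0,2\zeta_0,4\zeta_0,\dots$, run the appropriate trial $C\ell$ times, stopping at the first success. Success is certain once $\zeta\ge2\|F\|$. With high probability, it occurs no later than the first adequate radius. In that event
$$\nu\zeta^2\le\max\{\tau^2\|F\|^2,\ 4\gamma^{-2}\|E\|^2\}\le C\ell^2\delta^2.$$

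Remove from $X'$ the points that witness the success, and repeat. Each stage removes at least half of the remaining points, so there are at most $2\ell$ stages. Let $Z$ be the sum of the subspaces from the successful trials.

In case (a), group the points removed at each stage by their folders, and let $S$ be the resulting averaging projection. Modulo $Z$, each point is within $3\zeta$ of the pivot of its group. Replacing the pivot by the mean can only reduce the sum of squared distances.

In case (b), let row $x$ of $S$ contain coefficients on $B_I$ that attain the distance in (9).

In both cases, each stage contributes at most $9\nu\zeta^2\le C\ell^2\delta^2$ to the square of the left side of (5). The size bounds follow from Lemmas 4 and 5. □

## 5. Subspaces with fast transforms

### 5.1. Combining the scales

Suppose that $G$ is layered or $q$-layered. For $0\le s\le m$, apply the corresponding case of Theorem 3 with $k=2^s$. Take $r=\rho2^{m-s}$ for $s<m$, and $r=0$ for $s=m$. Call the outputs $S_s$ and $Z_s$, and note that $Z_m=\{0\}$. Define
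$$Y_{-1}=\mathbb R^M,\qquad Y_s=Z_s+\cdots+Z_m,\qquad R_s=P_{Y_{s-1}}-P_{Y_s}.$$
The $R_s$ are mutually orthogonal projections that sum to the identity. They satisfy $P_{Z_s}^\perp R_s=R_s$, and $\operatorname{rank}R_s\le\dim Z_{s-1}$ for $s\ge1$. By (5), with high probability,
$$\|(\mathrm{Id}-S_s)FR_s\|\le C\ell^{3/2}\delta\qquad(0\le s\le m).\tag{10}$$

Put $F_0=\sum_sS_sFR_s$, and let $\mathcal U_0$ be the sum of the column spaces of its $m+1$ terms.

**Proposition 1.** *If $G$ is $q$-layered, then $\mathcal U_0$ satisfies the hypotheses of Lemma 2 with $J=m+1$, $p=\Gamma^C$ and $K=\Gamma^C2^m$. With high probability, $\|P_{\mathcal U_0}^\perp F\|\le C\ell^2\delta$.*

**Proof.** Delete the zero columns of $S_s$ and the corresponding rows of $FR_s$. At most $\Gamma^C2^s$ rows remain. Their rank is at most $\Gamma^C2^{m-s}$ if $s\ge1$, and at most $\Gamma^C$ if $s=0$. Finally, $F-F_0$ is the orthogonal sum of the matrices in (10). □

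In the Haar case, the rest of this section reduces the factor $C\ell^2$ to $1+\epsilon$. Here each $S_s$ is an averaging projection with at most $C\ell2^s$ folders. We may therefore fix
$$K=C\ell^6\rho2^m\ge10\rho2^m$$
so that every matrix of the form $S_sAR_s$ is $K$-simple.

### 5.2. An atomic bound for the remainder

Define the norm
$$\|A\|_{\rm at}=\inf\Big\{\sum_j\|A_j\|:\ A=\sum_jA_j,\ \text{each }A_j\text{ is }K\text{-simple}\Big\}.$$
Both $G$ and $F_0$ are sums of few simple matrices, and their difference is small. However, the individual terms may be large and cancel. The next lemma removes this cancellation.

**Lemma 6.** *If $G$ is layered and $P$ is any averaging projection, then $\|P^\perp G\|_{\rm at}\le C\ell^{3/2}\|P^\perp G\|$.*

**Proof.** Put $W_{-1}=\mathbb R^M$ and $G_s=G(P_{W_{s-1}}-P_{W_s})$. The matrices $P^\perp G_s$ are mutually orthogonal and sum to $P^\perp G$. By the Cauchy–Schwarz inequality, it suffices to show that $\|P^\perp G_s\|_{\rm at}\le C\ell\|P^\perp G_s\|$. Note that $G_s$ has at most $2^s$ distinct rows, and rank at most $2\rho2^{m-s}$.

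Build the greedy spanner [19] on the distinct rows of $G_s$, as follows. Scan all pairs in order of increasing distance. Join a pair by an edge unless it is already connected by a path of at most $2s+2$ edges.

The resulting graph has no cycle of length at most $2s+3$. It also has fewer than $2^{s+1}$ edges. Otherwise, repeatedly deleting vertices of degree at most two would leave a nonempty subgraph of minimum degree at least three. In that subgraph, the non-backtracking paths of length $s+1$ from one vertex would have more than $2^s$ distinct endpoints, which is impossible.

By construction, the difference of any two rows is a sum of $2s+2$ vectors, each of which is zero or a signed edge vector. None of these vectors is longer than the difference itself.

For a map $\pi:X\to X$, let $G_s^\pi$ be the matrix whose row $x$ is row $\pi(x)$ of $G_s$. It follows that $G_s-G_s^\pi$ is a sum of $2s+2$ matrices, each of norm at most $\|G_s-G_s^\pi\|$. Each has at most $5\cdot2^s$ distinct rows, all in the row space of $G_s$, and so is $K$-simple.

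Now choose $\pi(x)$ uniformly from the folder of $x$ in the partition defining $P$. Then
$$\mathbb E(G_s-G_s^\pi)=P^\perp G_s,\qquad\mathbb E\|G_s-G_s^\pi\|^2=2\|P^\perp G_s\|^2.$$
By convexity, $\|P^\perp G_s\|_{\rm at}\le\sqrt2\,(2s+2)\|P^\perp G_s\|$. □

We apply the lemma to the identity
$$G-F_0=\sum_{s=0}^m\big(S_s^\perp GR_s-S_sER_s\big).$$
Each $GR_s$ is layered, and (10) gives $\|S_s^\perp GR_s\|\le C\ell^{3/2}\delta$. Each $S_sER_s$ is $K$-simple and has norm at most $\delta$. Hence, whenever (10) holds,
$$\|G-F_0\|_{\rm at}\le\Lambda\delta,\qquad\Lambda=C\ell^4.\tag{11}$$

### 5.3. Finding a correlated simple matrix

**Lemma 7.** *Given a matrix $D\neq0$ and $0<\eta<1$, one can compute a $2K$-simple matrix, in time polynomial in $n$ and $1/\eta$, whose column space $\mathcal A$ has the following property. If $\langle D,A\rangle>\eta\|D\|\|A\|$ for some $K$-simple matrix $A$, then $\|P_{\mathcal A}D\|\ge c\eta^5\|D\|$.*

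**Proof.** Normalize so that $\|D\|=1$, and suppose that $A$ exists. We may assume that its number $k$ of distinct rows is known, since we can try all values and keep the best result. Put $r=\lfloor K/k\rfloor$. Let $P$ average over the sets on which the rows of $A$ agree, and let $Q$ project onto the row space of $A$. Since $A=PAQ$, we have $\|PDQ\|>\eta$.

We first describe a subroutine. Its input is a matrix $D'$ with rows $z_x$ and $\|D'\|\le1$. Its output is an averaging projection $P'$, with at most $k+1$ folders, such that
$$\|PD'\|\ge\eta/2\quad\Longrightarrow\quad\|P'D'\|^2\ge\eta^4/32.\tag{12}$$
Let $\lambda=\eta^2/4$. For $B\subset X$, define
$$\psi(B)=\sum_x\max\Big(\{0\}\cup\big\{|z_x|^2-|z_x-\lambda z_y|^2:y\in B\big\}\Big).$$
Suppose that $\|PD'\|\ge\eta/2$, and form $B$ by taking one uniformly random point from each folder of $P$. Then
$$\mathbb E\psi(B)\ge2\lambda\|PD'\|^2-\lambda^2\|D'\|^2\ge\lambda^2.$$

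The function $\psi$ is monotone and submodular, and $\psi(\emptyset)=0$. For such a function, $k$ greedy selections attain at least $1-1/e$ times the maximum over sets of size $k$ [22]. We thus find $B$ with $\psi(B)\ge\lambda^2/2$, without knowing $P$. Partition the rows according to their nearest point in $\{0\}\cup\{\lambda z_y:y\in B\}$. Since means minimize squared error, the averaging projection $P'$ of this partition satisfies $\|P'D'\|^2\ge\psi(B)$. This proves (12).

Now put $D_0=D$ and $J=\lceil32/\eta^4\rceil+1$. For $1\le j\le J$, let $P_j$ be the output of the subroutine on $D_{j-1}$, and let $D_j=P_j^\perp D_{j-1}$. By (12), some $j\le J$ has $\|PD_j\|<\eta/2$. The identity
$$D-D_j=\sum_{i=1}^jP_j^\perp\cdots P_{i+1}^\perp P_iD$$
then gives
$$\eta/2\le\|P(D-D_j)Q\|\le\sum_{i=1}^j\|P_iDQ\|.$$
So $\|P_iDQ\|\ge\eta/(2J)$ for some $i$.

Let $A_i$ be the rank-$r$ truncated SVD of $P_iD$. It has at most $k+1$ distinct rows, so it is $2K$-simple. Its column space $\mathcal A$ lies in the range of $P_i$, and hence
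$$\|P_{\mathcal A}D\|=\|A_i\|\ge\|P_iDQ\|\ge c\eta^5.$$
The algorithm returns the $A_i$ of largest norm. □

**Proposition 2.** *Suppose that $G$ is layered and $0<\epsilon\le1$. In polynomial time one can compute a subspace $\mathcal U$, spanned by the columns of at most $C(\ell/\epsilon)^C$ matrices that are $2K$-simple, such that with high probability*
$$\|P_{\mathcal U}^\perp F\|^2\le\|P_{\mathcal U}^\perp E\|^2+\epsilon\delta^2.\tag{13}$$

**Proof.** Let $\eta=\epsilon/(4\Lambda)$. Start with $\mathcal U=\mathcal U_0$, and write $D=P_{\mathcal U}^\perp F$. Stop if $\|D\|\le\epsilon\tau\|F\|$, or if the space $\mathcal A$ from Lemma 7 has $\|P_{\mathcal A}D\|<c\eta^5\|D\|$. Otherwise add $\mathcal A$ to $\mathcal U$ and repeat.

Each addition multiplies $\|D\|^2$ by at most $1-c^2\eta^{10}$. There are therefore at most $C\eta^{-10}\ln(1/(\epsilon\tau))$ additions.

The first stopping condition implies (13). Under the second, $\langle D,A\rangle\le\eta\|D\|\|A\|_{\rm at}$ for every matrix $A$. Since $\langle D,F_0\rangle=0$, inequality (11) gives
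$$\|D\|^2=\langle D,G-F_0\rangle+\langle D,P_{\mathcal U}^\perp E\rangle\le\big(\epsilon\delta/4+\|P_{\mathcal U}^\perp E\|\big)\|D\|.$$
Divide by $\|D\|$, square, and use $\|E\|\le\delta$ to obtain (13). □

## 6. Constructing the hyperbolic cross

The subspaces of Section 5 can have dimension about $2^{m/2}$. When $d\ge3$, their tensor product is too large, and we must choose bases in which most coefficients can be discarded.

### 6.1. Choosing the bases

**Proposition 3.** *Let $h=g+e$, where $g$ lies in a space of the form (1) built from unknown nested subspaces with $\dim V^i_s\le q2^s$. Let $0<\epsilon\le1$. In polynomial time one can find an orthonormal system in the column space of each flattening of $h$, and a set of at most $C(\ell/\epsilon)^C2^m$ tensor products of their elements, such that the projection $\hat h$ of $h$ onto these products satisfies*
$$\|h-\hat h\|^2\le\|e\|^2+\epsilon\big(\|e\|^2+\tau^2\|h\|^2\big).$$

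**Proof.** Put $J=(m+2)^d$ and $\theta=\epsilon/(2dJ)$. Fix $t\in\{0,\dots,m+1\}^d$ with $|t|=\sum_it_i>m$. Let $r_i=q2^{t_i-1}$ if $t_i\ge1$, and let $r_i=0$ otherwise. For a tensor $w$, let $\kappa_i(w)$ be the sum of the $r_i$ largest squared singular values of its $i$th flattening.

We claim that every tensor product $B=B_1\otimes\cdots\otimes B_d$ of orthogonal projections satisfies
$$\|Bh\|^2\le\|Be\|^2+\sum_i\kappa_i(Bh).\tag{14}$$
Let $Q_i$ project the $i$th axis onto $B_iV^i_{t_i-1}$, where $V^i_{-1}=\{0\}$, and put $Q=\prod_iQ_i^\perp$. Every multi-index $s$ in (1) has $s_i\le t_i-1$ for some $i$. Therefore $QBg=0$, and $\|QBh\|\le\|Be\|$. The $Q_i$ are commuting projections, so
$$\|Q^\perp Bh\|^2\le\sum_i\|Q_iBh\|^2\le\sum_i\kappa_i(Bh).$$
This proves (14).

For this $t$, start with subspaces $Z_i(t)=\{0\}$, and write $h_t=\big(\bigotimes_iP_{Z_i(t)}^\perp\big)h$. Stop when either
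$$\|h_t\|^2\le\frac\epsilon J\tau^2\|h\|^2,\qquad\text{or}\qquad\kappa_i(h_t)\le\theta\|h_t\|^2\ \text{ for all }i.\tag{15}$$
Until then, choose an $i$ that violates the second condition. Add to $Z_i(t)$ the top $r_i$ left singular vectors of the $i$th flattening of $h_t$, omitting any with singular value zero. By induction, these vectors lie in the column space of the $i$th flattening of $h$.

Each step multiplies $\|h_t\|^2$ by at most $1-\theta$. The number of steps is thus bounded by some $T\le C(\ell/\epsilon)^C$. If the second condition in (15) holds at the end, then (14) gives $\|h_t\|^2\le2\|e\|^2$.

Carry out this procedure for every $t$ with $|t|>m$. Define
$$A^i_s=\sum_{t:\,t_i\le s+1}Z_i(t)\quad(0\le s\le m),\qquad A^i_{-1}=\{0\},\qquad A^i_{m+1}=\mathbb R^{X_i}.$$
These spaces are nested, and $\dim A_s^i\le JTq2^s$ for $s\le m$. The projections
$$\Delta_t=\bigotimes_i\big(P_{A^i_{t_i}}-P_{A^i_{t_i-1}}\big),\qquad t\in\{0,\dots,m+1\}^d,$$
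are mutually orthogonal and sum to the identity. Choose an orthonormal basis of each $A^i_m$ adapted to the nested spaces, and put $\hat h=\sum_{|t|\le m}\Delta_th$. This uses at most $J(JTq)^d2^m$ tensor products.

Let $|t|>m$. Since $Z_i(t)\subset A^i_{t_i-1}$, we have $\Delta_th=\Delta_th_t$. Under the first condition in (15), this gives $\|\Delta_th\|^2\le(\epsilon/J)\tau^2\|h\|^2$. Under the second, we apply (14) with $B=\Delta_t$. Projections do not increase singular values, so
$$\|\Delta_th\|^2\le\|\Delta_te\|^2+\sum_i\kappa_i(h_t)\le\|\Delta_te\|^2+\frac\epsilon J\|e\|^2.$$
Summing over the at most $J$ multi-indices with $|t|>m$ completes the proof. □

### 6.2. Proofs of Theorems 1 and 2

**Proof of Theorem 1.** Write $f=g+e$, where $g$ lies in a Haar space $H_m$ and $\|e\|=E_m(f)$. The infimum is attained because there are finitely many such spaces. Let $\delta=\|e\|+\tau\|f\|$ and $\epsilon'=\epsilon^2/(d+1)$.

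Set $(f_0,g_0,e_0)=(f,g,e)$. For $i=1,\dots,d$, apply Proposition 2, with parameter $\epsilon'$, to the $i$th flattening of $f_{i-1}$. Call the resulting subspace $\mathcal U_i$. Obtain $f_i,g_i,e_i$ by projecting the $i$th axis of $f_{i-1},g_{i-1},e_{i-1}$ onto $\mathcal U_i$.

The proposition applies because the $i$th flattening of $g_{i-1}$ is a right multiple of that of $g$, which is layered by Lemma 1. By (13) and the Pythagorean theorem,
$$\|f-f_d\|^2=\sum_i\|f_{i-1}-f_i\|^2\le\|e\|^2-\|e_d\|^2+d\epsilon'\delta^2.$$

The tensor $g_d$ lies in the space (1) built from the nested subspaces $P_{\mathcal U_i}V^i_s$. Apply Proposition 3 to $f_d=g_d+e_d$ with parameter $\epsilon'$, and call the result $\hat f$. Its basis vectors lie in the spaces $\mathcal U_i$, so $\hat f$ is also the projection (2) of $f$. Therefore
$$\|f-\hat f\|^2=\|f-f_d\|^2+\|f_d-\hat f\|^2\le\|e\|^2+\epsilon^2\delta^2,$$
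which implies (3).

Proposition 3 bounds $\#\Omega$, and Lemma 2 supplies factorizations of the required size. Theorem 3 is invoked $d(m+1)$ times, so the total failure probability can be made smaller than $e^{-\ell}\le\tau/n$. □

**Proof of Theorem 2.** Choose $g$ in a space $H_m$ of order $q$ with $\|f-g\|\le E_{m,q}(f)+\tau\|f\|$. Repeat the preceding proof, using Proposition 1 in place of Proposition 2, and Proposition 3 with parameter $1$. This gives $\|f-f_d\|\le C\ell^2\delta$ and $\|f_d-\hat f\|\le2\delta$, and hence (4). The size bound again follows from Lemma 2. □

## 7. Conclusion

For $L^2$ compression on a hyperbolic cross, knowledge of the trees is worth at most a polylogarithmic factor in storage, at any fixed relative accuracy. The reason is that compression needs only a consequence of mixed smoothness that can be exploited one axis at a time: at every scale, the rows form few clusters modulo a subspace of complementary dimension.

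The results have several limits. The exponents of the logarithms are large, and we make no claim of practical efficiency. The algorithms read every entry. We count real numbers rather than bits, and we have not studied the conditioning of the factors in Lemma 2.

Two questions remain open. The first is whether Corollary 1 holds in the supremum norm. The second is whether one can compete with the best $k$ tensor Haar coefficients in arbitrary positions, which is the natural benchmark for the Besov classes of [1] with $p<2$.

## Appendix A. Approximation of smooth tensors

The bounds on $E_m$ and $E_{m,q}$ below are standard [1,3,5]. We derive them in our notation.

**Proof of Corollary 1.** On each axis, let $\mathcal P_s$ consist of the maximal folders among those that are singletons or have relative size at most $2^{-s}/B$. These partitions are nested. By balance, each of their folders has relative size at least $2^{-s}$, so they define a Haar multiresolution.

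Let $P_s$ be the averaging projections, and put $D_0=P_0$ and $D_s=P_s-P_{s-1}$. For $s\ge1$, each value of $D_su$ is an average of differences $u(x)-u(x')$ between points at distance at most $2^{1-s}/B$. The mixed Hölder condition gives
$$\|(D_{s_1}\otimes\cdots\otimes D_{s_d})f\|_\infty\le CL2^{-\alpha|s|}.$$
These terms sum to $f$, and those with $|s|\le m$ lie in $H_m$. Summing the others yields
$$n^{-1/2}E_m(f)\le CL(m+1)^{d-1}2^{-\alpha m}.$$
The right side is at most $\epsilon L/4$ for some $m$ with $2^m\le C\epsilon^{-1/\alpha}\ln^C(2/\epsilon)$. Apply Theorem 1 with this $m$, relative error parameter $1$, and $\tau=\epsilon/2$. □

**Proof of Corollary 2.** Bisect $[0,1]^D$ cyclically in its coordinates. After $s$ steps there are $2^s$ boxes of diameter at most $C2^{-s/D}$. The piecewise polynomials of total degree less than $a$ on these boxes, composed with $z_i$, form a multiresolution of order $q=\binom{a-1+D}{D}$ on $X_i$.

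Let $T_s$ replace a function, on each box, by its Taylor polynomial of degree $a-1$ at the lower corner. Put $D_0=T_0$ and $D_s=T_s-T_{s-1}$. By Taylor's formula, each value of $D_su$ is a sum of integrals of derivatives of $u$ of order at most $a$, against measures of total mass at most $C2^{-as/D}$. Applying this in each group of variables and summing as above gives
$$n^{-1/2}E_{m,q}(f)\le C(m+1)^{d-1}2^{-am/D}.$$
Apply Theorem 2 with $\tau=c\epsilon^2/n$, and with $2^m$ of order $\epsilon^{-D/a}\ell^C$. Here the constants depend on $a$, $D$ and $d$. □

## Appendix B. A lower bound

**Proposition 4.** *Let $X_1$ and $X_2$ each have $2^u$ points and carry the complete binary tree. Let $K=4^j$ with $1\le j\le u$. There is a matrix $f$ with mixed Hölder($\alpha$) constant at most $1$ such that every fast expansion with $\|f-\hat f\|_2\le K^{-\alpha}/16$ has size at least $cK/\ln n$.*

**Proof.** Level $j$ of the two trees divides the matrix into $K$ equal blocks. Consider the matrices that equal $\pm K^{-\alpha}/4$ on each block. Points in different folders of level $j$ are at distance at least $2^{-j}$, so all of these matrices have mixed Hölder constant at most $1$.

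By the Varshamov–Gilbert bound, there are $2^{cK}$ such matrices, any two of which differ on more than $1/8$ of the entries. An approximation with the stated error has the correct sign on at least $15/16$ of the entries. The approximations of these matrices must therefore have distinct sign patterns.

Now consider fast expansions of size at most $S$, where we may assume $S\le n$. After unused indices are deleted, all inner dimensions are at most $S$. There are thus at most $n^{CS}$ choices for the positions of the stored numbers. For each choice, the $n$ entries of $\hat f$ are polynomials of degree at most $7$ in at most $S$ variables.

By the theorem of Warren [23], in the form of [24] that allows zero signs, $n$ polynomials of degree at most $D$ in $S\le n$ variables have at most $(CDn/S)^S$ sign patterns. Hence $2^{cK}\le n^{CS}$, which gives the result. □

## References

[1] J. Ankenman, W. Leeb, Mixed Hölder matrix discovery via wavelet shrinkage and Calderón–Zygmund decompositions, Appl. Comput. Harmon. Anal. (2017), doi:10.1016/j.acha.2017.01.003.

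[2] S.A. Smolyak, Quadrature and interpolation formulas for tensor products of certain classes of functions, Soviet Math. Dokl. 4 (1963) 240–243.

[3] D. Dũng, V. Temlyakov, T. Ullrich, Hyperbolic Cross Approximation, Birkhäuser, 2018.

[4] M. Gavish, B. Nadler, R.R. Coifman, Multiscale wavelets on trees, graphs and high dimensional data: theory and applications to semi supervised learning, in: Proc. ICML, 2010, pp. 367–374.

[5] M. Gavish, R.R. Coifman, Sampling, denoising and compression of matrices by coherent matrix organization, Appl. Comput. Harmon. Anal. 33 (2012) 354–369.

[6] R.R. Coifman, M. Gavish, Harmonic analysis of digital data bases, in: Wavelets and Multiscale Analysis, Birkhäuser, 2011, pp. 161–197.

[7] J.I. Ankenman, Geometry and Analysis of Dual Networks on Questionnaires, Ph.D. thesis, Yale University, 2014.

[8] G. Mishne, R. Talmon, I. Cohen, R.R. Coifman, Y. Kluger, Data-driven tree transforms and metrics, arXiv:1708.05768.

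[9] M. Griebel, H. Harbrecht, Approximation of bi-variate functions: singular value decomposition versus sparse grids, IMA J. Numer. Anal. 34 (2014) 28–54.

[10] C.D. Yu, J. Levitt, S. Reiz, G. Biros, Geometry-oblivious FMM for compressing dense SPD matrices, in: Proc. SC17, 2017, arXiv:1707.00164.

[11] N. Amsel, P. Avi, T. Chen, F. Duman Keles, C. Hegde, C. Musco, C. Musco, D. Persson, Query efficient structured matrix learning, arXiv:2507.19290.

[12] M. Vichi, H.A.L. Kiers, Factorial k-means analysis for two-way data, Comput. Statist. Data Anal. 37 (2001) 49–64.

[13] S.C. Brubaker, S. Vempala, Isotropic PCA and affine-invariant clustering, in: Proc. FOCS, 2008.

[14] M.S. Charikar, Similarity estimation techniques from rounding algorithms, in: Proc. STOC, 2002, pp. 380–388.

[15] S. Dasgupta, Y. Freund, Random projection trees and low dimensional manifolds, in: Proc. STOC, 2008.

[16] J. Forster, A linear lower bound on the unbounded error probabilistic communication complexity, J. Comput. System Sci. 65 (2002) 612–625.

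[17] M. Hardt, A. Moitra, Algorithms and hardness for robust subspace recovery, in: Proc. COLT, 2013.

[18] D. Feldman, M. Langberg, A unified framework for approximating and clustering data, in: Proc. STOC, 2011, arXiv:1106.1379.

[19] I. Althöfer, G. Das, D. Dobkin, D. Joseph, J. Soares, On sparse spanners of weighted graphs, Discrete Comput. Geom. 9 (1993) 81–100.

[20] A. Frieze, R. Kannan, Quick approximation to matrices and applications, Combinatorica 19 (1999) 175–220.

[21] N. Sauer, On the density of families of sets, J. Combin. Theory Ser. A 13 (1972) 145–147.

[22] G.L. Nemhauser, L.A. Wolsey, M.L. Fisher, An analysis of approximations for maximizing submodular set functions I, Math. Program. 14 (1978) 265–294.

[23] H.E. Warren, Lower bounds for approximation by nonlinear manifolds, Trans. Amer. Math. Soc. 133 (1968) 167–178.

[24] R. Pollack, M.-F. Roy, On the number of cells defined by a set of polynomials, C. R. Acad. Sci. Paris Sér. I 316 (1993) 573–577.
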